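\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{A\hspace{-3pt}}

\newcommand{\M}{\mathsf{M}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Cc}{\mathrm{C}_c^\infty}
\newcommand{\CP}{C_{\mathrm{P}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{Dimension-free mixing of Barrier Hamiltonian Monte Carlo\\ on transportation polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barrier Hamiltonian Monte Carlo (BHMC) samples from a convex set by following Hamiltonian dynamics in the Hessian metric of a self-concordant barrier. Its general convergence guarantees deteriorate polynomially with the dimension. We show that on transportation polytopes there is no deterioration at all. The uniform distribution on nonnegative matrices with prescribed row and column sums satisfies a Poincar\'e inequality in the log-barrier metric with a universal constant, whatever the size of the matrix and whatever its margins. This covers the Birkhoff polytope, and it extends to arrays with any fixed number of axes. As a consequence, continuous BHMC with exponential integration times of mean one has a universal spectral gap. We also analyse an implementable, exactly unbiased variant which, from a warm start, samples a matrix with $n$ entries in $\tilde O(n^{3/2})$ operations. The proof combines Hardy inequalities attached to the individual facets.
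\end{abstract}

\section{Introduction}

Markov chains on a polytope suffer from its boundary and from its conditioning. A self-concordant barrier addresses both difficulties, since its Hessian defines an affine-invariant metric in which the boundary is infinitely far away. Running Riemannian Manifold Hamiltonian Monte Carlo \citep{girolami} in this metric was analysed by \citet{leevempala} and turned into a practical solver by \citet{kook22}. \citet{noble} call the method Barrier HMC (BHMC). They distinguish a continuous version (c-BHMC) from a numerical one (n-BHMC), and show how an involution check preserves the target distribution. They leave convergence open.

General convergence bounds for barrier samplers pay for the isoperimetry of the barrier metric. For the logarithmic barrier, the Poincar\'e constant is bounded by a multiple of the number of inequalities, and this is tight in the worst case. The sampler of \citet{gu} has recently brought the number of iterations down to this worst-case value, up to logarithms. Experiments suggest that natural polytopes are much better behaved. In particular, \citet{kook22} observe sublinear mixing on the Birkhoff polytope of doubly stochastic matrices, one of their main benchmarks.

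In this paper, we determine the order of the Poincar\'e constant for all \emph{transportation polytopes}, that is, all sets of nonnegative matrices with given margins. These are the sets of couplings of two discrete distributions, and sampling them is the classical route to random contingency tables \citep{dkm,morris}. We prove that \textbf{the Poincar\'e constant of the log-barrier metric is bounded by a universal constant on every transportation polytope}. No balance between the margins is required. It follows that c-BHMC, with randomized integration times, needs only a bounded number of iterations per effective sample. For a matrix with $n$ entries, the best bounds we know of in the literature are $O(n)$ for the Poincar\'e constant and $\tilde O(n^{5/3})$ for the mixing time of the exact Hamiltonian sampler.

Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:algo} describes the two samplers we study. Our results are stated in Section~\ref{sec:results}, and earlier work is discussed in Section~\ref{sec:related}. Complete proofs are in the appendices.

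\paragraph{Notation.}
We write $Df$, $D^2f$, $D^3f$ for ordinary derivatives, $\dv X=\Tr(DX)$, and $\Cc$ for smooth functions with compact support. Integrals without a measure are taken against Lebesgue measure on the affine hull of the domain. The canonical basis of $\R^n$ is $(\mathbf 1_e)_e$. The letters $C,C_0,C_1,C_2$ denote universal constants, and $C$ may change from line to line. A distribution $\mu$ is $\Lambda$-warm for $\pi$ if $\mu\le\Lambda\pi$.

\section{Setting and Background}\label{sec:setting}

Let $m\ge2$ and $n_1,\dots,n_m\ge2$. We consider arrays $x=(x_e)$ indexed by the $n=n_1\cdots n_m$ cells $e=(e_1,\dots,e_m)\in[n_1]\times\dots\times[n_m]$. Matrices correspond to $m=2$.

\begin{assumption}\label{A1}
There are vectors $r^{(a)}\in(0,\infty)^{n_a}$, $a\in[m]$, all with the same sum, such that
\[
\M=\Big\{x\in(0,\infty)^n:\ \sum_{e:\,e_a=i}x_e=r^{(a)}_i\ \text{ for all }a\in[m],\ i\in[n_a]\Big\}.
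\]
\end{assumption}

\begin{assumption}\label{A2}
The target $\pi$ is uniform on $\M$, and $\g=D^2\phi$ with $\phi(x)=-\sum_e\log x_e$.
\end{assumption}

\subsection{Barrier metric and Poincar\'e inequality}

Let $\E$ be the space of arrays whose margins all vanish. It is the tangent space of $\M$ at every point. The metric is the restriction to $\E$ of $\langle v,w\rangle_x=\sum_e v_ew_e/x_e^2$, and we usually drop the subscript $x$. The Riemannian gradient $\nabla f(x)\in\E$ is defined by $\langle\nabla f(x),v\rangle_x=Df(x)[v]$ for $v\in\E$. The \emph{Poincar\'e constant} $\CP(\M)$ is the smallest number such that
\[
\Var_\pi(f)\le \CP(\M)\int\|\nabla f\|^2\,\rmd\pi
\]
for all smooth $f$ with $f,\|\nabla f\|\in\mathrm L^2(\pi)$.

\subsection{Hamiltonian dynamics}

In any linear coordinates on $\E$, the Hamiltonian of BHMC is
\[
H(x,p)=\tfrac12\log\det\g(x)+\tfrac12\,p^\top\g(x)^{-1}p .
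\]
Under $\bar\pi\propto\mathrm e^{-H}$, the position has law $\pi$ and the momentum has conditional law $\mathrm N(0,\g(x))$. In terms of the velocity $v=\g(x)^{-1}p$, Hamilton's equations are
\begin{equation}\label{eq:ham}
\dot x=v,\qquad \dot p^\top w=\tfrac12D^3\phi(x)[w,v,v]-\tfrac12\Tr\big(\g(x)^{-1}D\g(x)[w]\big),\quad w\in\E .
\end{equation}
Since $\M$ is bounded, $\log\det\g$ is bounded from below, so conservation of $H$ bounds $\|v\|_x$ along each trajectory. The metric is complete, hence the flow $(\mathrm T_t)_{t\in\R}$ exists for all times. It preserves $\bar\pi$.

\section{The algorithms}\label{sec:algo}

\subsection{c-BHMC with random integration times}

Algorithm~\ref{alg:c} is c-BHMC with full momentum refreshment, except that the integration time is exponential, as in \citet{bourabee}. The involution check of c-BHMC is omitted because it always succeeds when the flow is global. We denote the transition kernel by $\mathrm Q_h$.

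\begin{algorithm}[h]
\DontPrintSemicolon
\caption{One iteration of c-BHMC with random integration time}\label{alg:c}
\KwIn{$x\in\M$, $h>0$}
\textbf{Step 1:} draw $p\sim\mathrm N(0,\g(x))$ and an independent exponential time $T$ of mean $h$\;
\textbf{Step 2:} return the position of $\mathrm T_T(x,p)$\;
\end{algorithm}

\subsection{An implementable variant with a frozen metric}

The Hamiltonian becomes separable if the metric is frozen at a noisy copy $\hat x$ of the position. Algorithm~\ref{alg:f} does this with the Gamma augmentation of \citet{gu}. Its inner loop is the lazy Metropolis-adjusted Langevin algorithm (MALA), that is, Metropolized HMC with one explicit leapfrog step.

Let $\chi(t)=t-\log t$. Let $\tilde\chi\in\mathrm C^2(\R)$ agree with $\chi$ on $[1/2,3/2]$ and be quadratic on each side of this interval, so that $4/9\le\tilde\chi''\le4$. Given $\gamma\in\mathbb N$ and $\hat x\in(0,\infty)^n$, we define on the affine hull of $\M$
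\[
\tilde\pi_{\hat x}\propto\exp\Big[-\gamma\sum_e\tilde\chi(x_e/\hat x_e)\Big],\qquad
\mathsf B_{\hat x}=\big\{x:\ \max_e|x_e/\hat x_e-1|\le1/2\big\}\subset\M .
\]

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{One iteration of the frozen-metric sampler}\label{alg:f}
\KwIn{$x\in\M$, $\gamma,L\in\mathbb N$, a MALA step-size}
\textbf{Step 1:} draw independent $Y_e\sim\mathrm{Gamma}(\text{shape }\gamma,\text{ rate }x_e)$ and set $\hat x_e=\gamma/Y_e$\;
\textbf{Step 2:} from $x$, run $L$ steps of lazy MALA for $\tilde\pi_{\hat x}$ in the norm $\sqrt\gamma\,\|\cdot\|_{\hat x}$, ending at $x'$\;
\textbf{Step 3:} return $x'$ if both $x$ and $x'$ lie in $\mathsf B_{\hat x}$, and return $x$ otherwise\;
\end{algorithm}

\section{Theoretical results}\label{sec:results}

\subsection{From Hardy to Poincar\'e inequalities}\label{sec:geo}

Choose an axis and view $x$ as a matrix $(x_{vj})$, where the row $v$ is the index along this axis and the column $j$ collects the other indices. Row $v$ then has a prescribed sum $r_v$. Our key estimate is a Hardy inequality for every row, apart from a bounded number of the heaviest ones.

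\begin{proposition}\label{prop:row}
Assume \textup{\textbf{A\ref{A1}}, \textbf{A\ref{A2}}}, and let $K=2^{28}$. Let $v$ be a row such that $r_u\ge r_v$ for at least $K$ other rows $u$. Then, for all functions $F_j\in\Cc(\M)$ with $\sum_jF_j=0$,
\[
\sum_j\int\frac{F_j^2}{x_{vj}^2}\le C_2\sum_j\int\frac{\|\nabla F_j\|^2}{x_{vj}^2}.
\]
\end{proposition}

This leads to our main result.

\begin{theorem}\label{thm:main}
Assume \textup{\textbf{A\ref{A1}}, \textbf{A\ref{A2}}}. Then $\CP(\M)\le C^m$. In particular, for matrices, $\CP(\M)$ is bounded by a universal constant, for all sizes and all margins.
\end{theorem}

\begin{proof}[Outline of the proof]
Details are in Appendices~\ref{app:facts} to~\ref{app:geo}. For $X=\nabla f$, the Hessian structure of the metric gives
\[
\int(\dv X)^2=\sum_e\int\frac{\|\nabla X_e\|^2}{x_e^2},\qquad\text{while}\qquad\int\|X\|^2=\sum_e\int\frac{X_e^2}{x_e^2}.
\]
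A Poincar\'e inequality amounts to bounding the second quantity by the first, and Proposition~\ref{prop:row} does so row by row. Using every axis leaves at most $K^m$ cells, which are handled by a small change of measure.

To prove Proposition~\ref{prop:row}, we exchange mass between row $v$ and a heavier row. With at most one exception, each entry of row $v$ can then reach zero without a loss of density, which yields its Hardy inequality. The exceptional entry is controlled in one of three ways: by the constraint $\sum_jF_j=0$, by a small leverage score, or by a vector field of large divergence built from $K$ heavier rows.
\end{proof}

Since $\|\nabla f\|^2\le\sum_ex_e^2(\partial_ef)^2$, Theorem~\ref{thm:main} shows that the logarithms of the entries satisfy a dimension-free Euclidean Poincar\'e inequality, as they would for independent exponential entries. For instance, $\Var_\pi(\sum_e\theta_ex_e)\le C^m\sum_e\theta_e^2\,\mathbb E_\pi[x_e^2]$ for all $\theta\in\R^n$.

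\paragraph{Role of the assumptions.}
Theorem~\ref{thm:main} fails if some cells are forced to vanish. The $k\times k$ doubly stochastic matrices supported on a cycle of length $2k$ form a segment $t\in(0,1)$, with barrier $-k\log t-k\log(1-t)$. Testing $f(t)=t$ gives a Poincar\'e constant of at least $2k/3$.

\subsection{Convergence results}\label{sec:conv}

\begin{theorem}\label{thm:c}
Assume \textup{\textbf{A\ref{A1}}, \textbf{A\ref{A2}}}. For every $h>0$, the kernel $\mathrm Q_h$ is reversible with respect to $\pi$, is positive semidefinite on $\mathrm L^2(\pi)$, and has spectral gap at least
\[
\lambda=\frac{\min(1,h^2)}{5+5\,\CP(\M)}\ge C^{-m}\min(1,h^2).
\]
Hence $\chi^2(\mu\mathrm Q_h^N\,|\,\pi)\le(1-\lambda)^{2N}\chi^2(\mu\,|\,\pi)$ for every initial law $\mu$, and the integrated autocorrelation time of every nonconstant $f\in\mathrm L^2(\pi)$ is at most $2/\lambda$.
\end{theorem}

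\begin{theorem}\label{thm:f}
Assume \textup{\textbf{A\ref{A1}}, \textbf{A\ref{A2}}} with $m=2$. Algorithm~\ref{alg:f} is reversible with respect to $\pi$ for all values of its parameters. Let $\Lambda\ge1$, $\varepsilon\in(0,1)$ and $\ell=\log(n\Lambda/\varepsilon)$. For suitable parameters depending only on $n_1,n_2,\Lambda,\varepsilon$, it reaches total variation distance $\varepsilon$ from any $\Lambda$-warm start in $O(\ell^2)$ iterations, at a total cost of $O(n^{3/2}\ell^5)$ operations.
\end{theorem}

Operations are counted in exact real arithmetic, with unit cost for elementary functions and for scalar Gaussian, exponential or uniform draws.

\paragraph{Comparison with existing bounds.}
For matrices, $\M$ is described by $n$ inequalities and has dimension $(n_1-1)(n_2-1)\ge n/4$. From a warm start, the general theory gives $\tilde O(n^2)$ iterations for Dikin walks \citep{kannan,chenkook} and $\tilde O(n^{5/3})$ for the exact Hamiltonian sampler \citep{leevempala,gatmiry}. Theorem~\ref{thm:c} with $h=1$ gives $O(\log(2\Lambda/\varepsilon))$. The sampler of \citet{gu} uses $\tilde O(n)$ iterations and $\tilde O(n^{1+\omega})$ operations, where $\omega$ is the exponent of matrix multiplication. Their result holds on every polytope and needs no warm start, whereas Theorem~\ref{thm:f} needs both \textbf{A\ref{A1}} and a warm start.

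\section{Related work}\label{sec:related}

\paragraph{Sampling with barriers.}
Besides the works above, \citet{kook23} study the mixing time of BHMC with implicit integrators. \citet{narayanan} showed that the isoperimetry of barrier metrics tensorizes over direct products of polytopes. Transportation polytopes have no such product structure in general, because each entry takes part in several constraints.

\paragraph{Random tables.}
Polynomial-time samplers for tables with large margins go back to \citet{dkm} and \citet{morris}. Moves involving two rows are a standard tool in this area, see \citet{cryan}. \citet{barvinok} and \citet{cds} compare uniform tables with arrays of independent entries. Theorem~\ref{thm:main} gives a functional form of this comparison, uniformly over the margins. For product measures conditioned on a single linear constraint, Euclidean spectral gaps were studied by \citet{barthemilman}.

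\paragraph{Origin of the tools.}
Lemma~\ref{lem:bochner} is the classical identity behind H\"ormander's $\mathrm L^2$ method; see \citet{bbn} for a use with vector fields. Bounding a spectral gap through the components of a gradient is also the idea of intertwining methods \citep{bonnefont}. The change of measure in Lemma~\ref{lem:crit} follows \citet{df} and \citet{berndtsson}. The potential in Lemma~\ref{lem:slice} is inspired by the Lewis-weight barrier of \citet{leesidford}, and fact (F1) below is the strong self-concordance of \citet{laddha}. The passage from a Poincar\'e inequality to Theorem~\ref{thm:c} is in the spirit of $\mathrm L^2$ hypocoercivity \citep{dms,eberle}.

\section{Discussion}

We have shown that the plain logarithmic barrier gives BHMC a dimension-free rate on every transportation polytope, with no reweighting and no rounding. The result has three limitations. First, we made no attempt to optimize the constants, and they are far too large to guide tuning. Second, Theorem~\ref{thm:c} concerns the exact flow with random integration times, and we do not analyse the St\"ormer--Verlet scheme of n-BHMC. Third, a spectral gap gives fast mixing only from a sufficiently warm start. We do not know whether polylogarithmically many iterations suffice from the analytic center.

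\begin{thebibliography}{99}\small
\bibitem[Ball et~al.(2003)]{bbn} Ball, K., Barthe, F., and Naor, A. Entropy jumps in the presence of a spectral gap. \emph{Duke Math. J.}, 119, 2003.
\bibitem[Barthe and Milman(2013)]{barthemilman} Barthe, F. and Milman, E. Transference principles for log-Sobolev and spectral-gap with applications to conservative spin systems. \emph{Comm. Math. Phys.}, 323, 2013.
\bibitem[Barvinok(2010)]{barvinok} Barvinok, A. What does a random contingency table look like? \emph{Combin. Probab. Comput.}, 19, 2010.
\bibitem[Berndtsson and Charpentier(2000)]{berndtsson} Berndtsson, B. and Charpentier, P. A Sobolev mapping property of the Bergman kernel. \emph{Math. Z.}, 235, 2000.
\bibitem[Bonnefont and Joulin(2023)]{bonnefont} Bonnefont, M. and Joulin, A. A note on the spectral gap for log-concave probability measures on convex bodies. arXiv:2302.05207, 2023.
\bibitem[Bou-Rabee and Sanz-Serna(2017)]{bourabee} Bou-Rabee, N. and Sanz-Serna, J.~M. Randomized Hamiltonian Monte Carlo. \emph{Ann. Appl. Probab.}, 27, 2017.
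\bibitem[Chatterjee et~al.(2010)]{cds} Chatterjee, S., Diaconis, P., and Sly, A. Properties of uniform doubly stochastic matrices. arXiv:1010.6136, 2010.
\bibitem[Chen and Kook(2026)]{chenkook} Chen, Y. and Kook, Y. On two proofs of $d^2$ mixing of weighted Dikin walks. arXiv:2608.28566, 2026.
\bibitem[Cousins and Vempala(2014)]{cousins} Cousins, B. and Vempala, S. A cubic algorithm for computing Gaussian volume. In \emph{SODA}, 2014.
\bibitem[Cryan et~al.(2006)]{cryan} Cryan, M., Dyer, M., Goldberg, L.~A., Jerrum, M., and Martin, R. Rapidly mixing Markov chains for sampling contingency tables with a constant number of rows. \emph{SIAM J. Comput.}, 36, 2006.
\bibitem[Dolbeault et~al.(2015)]{dms} Dolbeault, J., Mouhot, C., and Schmeiser, C. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.}, 367, 2015.
\bibitem[Donnelly and Fefferman(1983)]{df} Donnelly, H. and Fefferman, C. $L^2$-cohomology and index theorem for the Bergman metric. \emph{Ann. of Math.}, 118, 1983.
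\bibitem[Dyer et~al.(1997)]{dkm} Dyer, M., Kannan, R., and Mount, J. Sampling contingency tables. \emph{Random Structures Algorithms}, 10, 1997.
\bibitem[Eberle and L\"orler(2024)]{eberle} Eberle, A. and L\"orler, F. Non-reversible lifts of reversible diffusion processes and relaxation times. \emph{Probab. Theory Related Fields}, 2024.
\bibitem[Gatmiry et~al.(2024)]{gatmiry} Gatmiry, K., Kelner, J., and Vempala, S. Sampling polytopes with Riemannian HMC: faster mixing via the Lewis weights barrier. In \emph{COLT}, 2024.
\bibitem[Girolami and Calderhead(2011)]{girolami} Girolami, M. and Calderhead, B. Riemann manifold Langevin and Hamiltonian Monte Carlo methods. \emph{J. R. Stat. Soc. B}, 73, 2011.
\bibitem[Grigor'yan(2009)]{grigoryan} Grigor'yan, A. \emph{Heat Kernel and Analysis on Manifolds}. AMS, 2009.
\bibitem[Gu et~al.(2026)]{gu} Gu, A., Shi, B., Tian, K., and Yang, H. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775, 2026.
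\bibitem[Kannan and Narayanan(2012)]{kannan} Kannan, R. and Narayanan, H. Random walks on polytopes and an affine interior point method for linear programming. \emph{Math. Oper. Res.}, 37, 2012.
\bibitem[Kook et~al.(2022)]{kook22} Kook, Y., Lee, Y.~T., Shen, R., and Vempala, S. Sampling with Riemannian Hamiltonian Monte Carlo in a constrained space. In \emph{NeurIPS}, 2022.
\bibitem[Kook et~al.(2023)]{kook23} Kook, Y., Lee, Y.~T., Shen, R., and Vempala, S. Condition-number-independent convergence rate of Riemannian Hamiltonian Monte Carlo with numerical integrators. In \emph{COLT}, 2023.
\bibitem[Laddha et~al.(2020)]{laddha} Laddha, A., Lee, Y.~T., and Vempala, S. Strong self-concordance and sampling. In \emph{STOC}, 2020.
\bibitem[Lee and Sidford(2019)]{leesidford} Lee, Y.~T. and Sidford, A. Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033, 2019.
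\bibitem[Lee and Vempala(2018)]{leevempala} Lee, Y.~T. and Vempala, S. Convergence rate of Riemannian Hamiltonian Monte Carlo and faster polytope volume computation. In \emph{STOC}, 2018.
\bibitem[Morris(2002)]{morris} Morris, B. Improved bounds for sampling contingency tables. \emph{Random Structures Algorithms}, 21, 2002.
\bibitem[Narayanan(2016)]{narayanan} Narayanan, H. Randomized interior point methods for sampling and optimization. \emph{Ann. Appl. Probab.}, 26, 2016.
\bibitem[Noble et~al.(2023)]{noble} Noble, M., De~Bortoli, V., and Durmus, A. Unbiased constrained sampling with self-concordant barrier Hamiltonian Monte Carlo. In \emph{NeurIPS}, 2023. arXiv:2210.11925.
\bibitem[Wu et~al.(2022)]{wu} Wu, K., Schmidler, S., and Chen, Y. Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. \emph{J. Mach. Learn. Res.}, 23, 2022.
\end{thebibliography}

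\newpage
\appendix

\section*{Organisation of the supplementary}

Appendix~\ref{app:facts} contains three lemmas valid on any bounded section of a box. Appendix~\ref{app:two} treats tables with two rows. Proposition~\ref{prop:row} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:geo}, and Theorems~\ref{thm:c} and~\ref{thm:f} in Appendix~\ref{app:conv}.

\section{Useful facts and lemmas}\label{app:facts}

In this appendix, $\M=\{x\in\prod_e(\ell_e,u_e):Ax=b\}$ is any nonempty bounded set of this form, with $\ell_e\in\R$, $u_e\le\infty$ and $\E=\ker A\neq\{0\}$. Its barrier is $\phi(x)=\sum_e\phi_e(x_e)$ with $\phi_e(t)=-\log(t-\ell_e)-\log(u_e-t)$, where the second term is dropped if $u_e=\infty$. We set $g_e=\phi_e''(x_e)$ and $\langle v,w\rangle=\sum_eg_ev_ew_e$ on $\R^n$. The gradient and the Poincar\'e constant of the uniform distribution are defined as in Section~\ref{sec:setting}.

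For a vector field $X:\M\to\E$, let $\|DX\|$ be the Hilbert--Schmidt norm of $DX(x)$ on $(\E,\langle\cdot,\cdot\rangle)$, so that
\[
\|DX\|^2=\sum_eg_e\|\nabla X_e\|^2 .
\]
We use three facts.

\begin{itemize}
\item[(F1)] We have $(\phi_e')^2\le g_e$ and $|\phi_e'''|\le2g_e^{3/2}$. For $w\in\R^n$, the bilinear form $D^3\phi[w,\cdot,\cdot]$ is diagonal in the orthonormal basis $(g_e^{-1/2}\mathbf 1_e)$, with entries at most $2g_e^{1/2}|w_e|$ in absolute value. So its restriction to $\E$ has Hilbert--Schmidt norm at most $2\|w\|$.

\item[(F2)] We have $\Tr((DX)^2)\le\|DX\|^2$, with equality if $X=\nabla f$. Indeed, differentiating $\langle X,w\rangle=Df[w]$ gives $\langle DX[v],w\rangle=D^2f[v,w]-D^3\phi[X,v,w]$, so $DX$ is then self-adjoint.

\item[(F3)] The logarithm of each slack is $1$-Lipschitz for the metric and $\M$ is bounded, so the metric is complete. Hence, for smooth $\psi$, the operator $\mathcal L_\psi f=\dv\nabla f-D\psi[\nabla f]$ is essentially self-adjoint on $\Cc(\M)\subset\mathrm L^2(\mathrm e^{-\psi})$, and its form domain contains every smooth $f$ with $f,\|\nabla f\|\in\mathrm L^2(\mathrm e^{-\psi})$ \citep[Chapter~11]{grigoryan}. When $\mathrm e^{-\psi}$ is integrable, the kernel of its closure consists of the constants.
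\end{itemize}

\begin{lemma}\label{lem:bochner}
For smooth $\psi$ and $X\in\Cc(\M,\E)$,
\[
\int(\dv X-D\psi[X])^2\,\mathrm e^{-\psi}=\int\big\{\Tr((DX)^2)+D^2\psi[X,X]\big\}\,\mathrm e^{-\psi}.
\]
\end{lemma}

\begin{proof}
Write $\delta X=\dv X-D\psi[X]$. Integration by parts turns the left side into $-\int D(\delta X)[X]\,\mathrm e^{-\psi}$. Direct differentiation gives $D(\delta X)[X]=\delta(DX[X])-\Tr((DX)^2)-D^2\psi[X,X]$, and the first term integrates to zero against $\mathrm e^{-\psi}$.
\end{proof}

\begin{definition}
The leverage score of coordinate $e$ at $x$ is $\tau_e(x)=g_e^{-1}\min_{w\in\E}\|\mathbf 1_e-w\|^2\in[0,1]$.
\end{definition}

\begin{lemma}\label{lem:lev}
For every $e$ and every $F\in\Cc(\M)$,
\[
\int g_eF^2\le6\int g_e\|\nabla F\|^2+18\int\tau_eg_eF^2 .
\]
\end{lemma}

\begin{proof}
Let $Y(x)$ be the orthogonal projection of $\mathbf 1_e$ onto $\E$ for the scalar product at $x$. Then
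\[
\|\mathbf 1_e-Y\|^2=g_e\tau_e,\qquad g_eY_e=\|Y\|^2=g_e(1-\tau_e).
\]
Differentiating $\langle Y-\mathbf 1_e,w\rangle=0$ gives $\langle DY[v],w\rangle=D^3\phi[\mathbf 1_e-Y,v,w]$ for $v,w\in\E$. By (F1), $\|DY\|^2\le4g_e\tau_e$.

We now integrate by parts, and use $(\phi_e')^2\le g_e$ and $ab\le a^2/4+b^2$:
\begin{align*}
\int g_e(1-\tau_e)F^2&=-\int\phi_e'\dv(F^2Y)=-\int\phi_e'F\,\{DF[Y]+\dv(FY)\}\\
&\le\tfrac12\int g_eF^2+\int(DF[Y])^2+\int(\dv(FY))^2 .
\end{align*}
Here $(DF[Y])^2\le g_e\|\nabla F\|^2$. By Lemma~\ref{lem:bochner} and (F2), the last integral is at most
\[
\int\|D(FY)\|^2\le2\int g_e\|\nabla F\|^2+8\int\tau_eg_eF^2 .
\]
Rearranging concludes the proof.
\end{proof}

\begin{lemma}\label{lem:crit}
Let $B>0$, and let $\Psi$ be a smooth function on $\M$, bounded from below, with $\|\nabla\Psi\|^2\le B$. Assume that for all $X\in\Cc(\M,\E)$,
\begin{equation}\label{eq:crit}
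\int\|X\|^2\le B\int\|DX\|^2+\int D^2\Psi[X,X].
\end{equation}
Then $\CP(\M)\le10B$.
\end{lemma}

\begin{proof}
Let $\psi=\Psi/(2B)$, so that $\|\nabla\psi\|^2\le1/(4B)$ and $\mathrm e^{-\psi}$ is bounded. Take $f\in\Cc(\M)$ and $X=\nabla f$. We have
\[
\|D(\mathrm e^{-\psi/2}X)\|^2\le\mathrm e^{-\psi}\big\{2\|DX\|^2+\|X\|^2/(8B)\big\}.
\]
Applying \eqref{eq:crit} to $\mathrm e^{-\psi/2}X$, and then (F2) and Lemma~\ref{lem:bochner}, we get
\[
\tfrac78\int\|\nabla f\|^2\mathrm e^{-\psi}\le2B\int\big\{\|DX\|^2+D^2\psi[X,X]\big\}\mathrm e^{-\psi}=2B\int(\mathcal L_\psi f)^2\mathrm e^{-\psi}.
\]
By (F3), this extends to the domain of $\mathcal L_\psi$. So the spectrum of $-\mathcal L_\psi$ avoids $(0,1/(3B))$, and the measure $\mathrm e^{-\psi}$ satisfies a Poincar\'e inequality with constant $3B$.

Now let $f$ be smooth with $f,\|\nabla f\|\in\mathrm L^2(\pi)$. Choose $a\in\R$ such that $(f-a)\mathrm e^{\psi/2}$ is centered under $\mathrm e^{-\psi}$. The Poincar\'e inequality for this function reads
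\[
\int(f-a)^2\le3B\int\big\|\nabla f+\tfrac12(f-a)\nabla\psi\big\|^2\le6B\int\|\nabla f\|^2+\tfrac38\int(f-a)^2 .
\]
The result follows.
\end{proof}

\section{Tables with two rows}\label{app:two}

A table with two rows and given margins is determined by one of its rows, which ranges over a hyperplane section of a box. The barrier of the table is the barrier of this box.

\begin{lemma}\label{lem:slice}
Let $\Sigma=\{y\in\prod_{j=1}^q(\ell_j,u_j):\sum_jy_j=b\}$ be nonempty, with $q\ge2$ and bounded intervals. Then $\CP(\Sigma)\le C_0$.
\end{lemma}

\begin{proof}
We build a potential whose Hessian absorbs the leverage scores in Lemma~\ref{lem:lev}. Let $\rho_j=(y_j-\ell_j)(u_j-y_j)/(u_j-\ell_j)$. One checks that
\[
g_j\le\rho_j^{-2}\le2g_j,\qquad|\rho_j'|\le1,\qquad2\rho_j\rho_j''=(\rho_j')^2-1 .
\]
For a constant $\kappa>0$ chosen below, define
\[
G(y,\theta)=\kappa\theta-\sum_j(1+z_j)^{1/4},\qquad z_j=\mathrm e^\theta\rho_j^2,\qquad w(z)=\tfrac14z(1+z)^{-3/4}.
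\]
Then $\partial_\theta G=\kappa-\sum_jw(z_j)$. The function $w$ increases from $0$ to $\infty$ with positive derivative. Hence $G(y,\cdot)$ has a unique maximizer $\theta(y)$, which is smooth in $y$ and satisfies $\sum_jw(z_j)=\kappa$. From now on, everything is evaluated at $\theta(y)$.

Let $\Psi_0(y)=\max_\theta G(y,\theta)$. It is smooth, and it is bounded from below because $G(\cdot,0)$ is. We have $\partial_j\Psi_0=\partial_jG=-2w(z_j)\rho_j'/\rho_j$, so
\[
\|\nabla\Psi_0\|\le\sum_jg_j^{-1/2}|\partial_j\Psi_0|\le2\sqrt2\,\kappa .
\]
Since $\Psi_0\ge G(\cdot,\theta(y))$ with equality at $y$, we also have $D^2\Psi_0\succeq D_y^2G$. The latter matrix is diagonal, with
\[
\partial_j^2G=\frac{w(z_j)}{\rho_j^2}\Big(1-\frac{3(\rho_j')^2}{1+z_j}\Big)\ge\frac{\varpi(z_j)}{\rho_j^2},\qquad\varpi(z)=\frac{z(z-2)}{4(1+z)^{7/4}} .
\]
Note that $\varpi\ge-1/4$ and that $\varpi(z)\to\infty$ as $z\to\infty$. We fix a universal $\kappa$ such that $\varpi\ge18$ on $[\kappa/36,\infty)$.

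With the single constraint $\sum_jy_j=b$, the leverage scores are $\tau_j=g_j^{-1}/\sum_lg_l^{-1}$. Since $4\kappa\le\sum_lz_l$, we get $\tau_j\le2z_j/\sum_lz_l\le z_j/(2\kappa)$. We claim that
\[
\partial_j^2G\ge(18\tau_j-3/4)\,g_j .
\]
If $\tau_j\le1/72$, this follows from $\partial_j^2G\ge-g_j/2$. Otherwise $z_j\ge\kappa/36$, and $\partial_j^2G\ge18g_j$.

Summing Lemma~\ref{lem:lev} over $j$ with $F=X_j$ now gives
\[
\tfrac14\int\|X\|^2\le6\int\|DX\|^2+\int D^2\Psi_0[X,X].
\]
We conclude by Lemma~\ref{lem:crit} with $\Psi=4\Psi_0$ and $B=\max(24,128\kappa^2)$.
\end{proof}

\begin{definition}
An index $j$ is dominant for $a\in(0,\infty)^q$ if $a_j>a_l$ for all $l\neq j$ and $a_j>\frac1{10}(\sum_{l\ne j}a_l^2)^{1/2}$.
\end{definition}

There is at most one dominant index.

\begin{lemma}\label{lem:hardy}
Let $\Sigma=\{y\in\prod_{l=1}^q(0,a_l):\sum_ly_l=b\}$, with $q\ge2$ and $0<b\le\frac12\sum_la_l$. If $j$ is not dominant for $a$, then for all $F\in\Cc(\Sigma)$,
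\[
\int\frac{F^2}{y_j^2}\le C_1\int\frac{\|\nabla F\|^2}{y_j^2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the density of $y_j$ is almost decreasing.}
Let $\varrho$ be the density of a sum of independent uniform variables on $[-a_l/2,a_l/2]$, $l\ne j$. It is even and log-concave. Under the uniform law on $\Sigma$, the density $\varphi$ of $y_j$ is proportional to $\varrho(s-s_0)$ on $(0,a_j)$, where
\[
s_0=b-\tfrac12\sum_{l\neq j}a_l\le a_j/2 .
\]
Let $t=\sup\{s\ge0:\varrho(s)\ge\varrho(0)/2\}$. We claim that $t\ge a_j/2$. As $j$ is not dominant, one of two cases occurs.

In the first case, $a_j\le a_l$ for some $l\ne j$. We have $a_l\varrho(s)=\nu([s-a_l/2,s+a_l/2])$ for a symmetric law $\nu$. For $s\in[0,a_l/2]$, this is at least $\nu([0,a_l/2])\ge a_l\varrho(0)/2$, so $t\ge a_l/2$.

In the second case, $a_j\le W/10$, where $W^2=\sum_{l\ne j}a_l^2$. We have $t\varrho(0)\le1$, and log-concavity gives $\varrho(s)\le2\varrho(0)2^{-|s|/t}$ for all $s$. Hence
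\[
W^2/12=\int s^2\varrho(s)\,\rmd s\le8\varrho(0)t^3/(\log2)^3\le25t^2 ,
\]
and $t\ge W/18\ge a_j/2$. This proves the claim.

The density $\varphi$ is nonincreasing on $(\max(s_0,0),\infty)$. By the claim, it is at least half of its maximum on $(0,s_0)$. Therefore
\begin{equation}\label{eq:mono}
\varphi(s')\le2\varphi(s)\qquad\text{for }0<s\le s' .
\end{equation}

\emph{Step 2: chaining over dyadic slabs.}
For $k\in\mathbb Z$, let $\mathsf S_k=\{y\in\Sigma:2^k\le y_j<2^{k+1}\}$, and let $P_k$ be its volume. By \eqref{eq:mono},
\[
P_k\le2^{k-i+1}P_i\qquad\text{for }i\le k .
\]
We only consider indices $k$ with $P_k>0$. Let $\bar F_k$ be the mean of $F$ on $\mathsf S_k$, and let $\mathcal E_k=\int_{\mathsf S_{k-1}\cup\mathsf S_k}\|\nabla F\|^2$.

Up to a null set, $\mathsf S_{k-1}\cup\mathsf S_k$ is a hyperplane section of a smaller box. Its own metric is larger than that of $\Sigma$, so its own gradient norms are smaller. Lemma~\ref{lem:slice} thus provides $c\in\R$ with $\int_{\mathsf S_{k-1}\cup\mathsf S_k}(F-c)^2\le C_0\mathcal E_k$. Since $P_k\le4P_{k-1}$, we deduce
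\[
\int_{\mathsf S_k}(F-\bar F_k)^2\le C_0\mathcal E_k,\qquad P_k(\bar F_k-\bar F_{k-1})^2\le8C_0\mathcal E_k .
\]
As $F$ has compact support, $\bar F_i=0$ for all sufficiently negative $i$. Telescoping gives
\[
2^{-k}P_k^{1/2}|\bar F_k|\le4C_0^{1/2}\sum_{i\le k}2^{-(k-i)/2}\,2^{-i}\mathcal E_i^{1/2}.
\]
By Young's convolution inequality, $\sum_k4^{-k}P_k\bar F_k^2\le C\sum_k4^{-k}\mathcal E_k$. Finally,
\[
\int\frac{F^2}{y_j^2}\le\sum_k4^{-k}\big(P_k\bar F_k^2+C_0\mathcal E_k\big)\le C\sum_k4^{-k}\mathcal E_k\le8C\int\frac{\|\nabla F\|^2}{y_j^2}.\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:geo}}\label{app:geo}

\begin{proof}[Proof of Proposition~\ref{prop:row}]
Fix a set $U$ of $K$ rows $u\neq v$ with $r_u\ge r_v$. We write
\[
G_j=\frac{F_j}{x_{vj}},\qquad\mathcal E_j=\int\frac{\|\nabla F_j\|^2}{x_{vj}^2},\qquad R_j^2=\sum_{l\ne j}x_{vl}^2 .
\]
Let $\mathsf D_j$ be the set of $x\in\M$ such that, for every $u\in U$, the index $j$ is dominant for $(x_{ul}+x_{vl})_l$. The sets $\mathsf D_j$ are pairwise disjoint. We also define
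\[
\mathsf A_j=\mathsf D_j\cap\{x_{vj}\ge R_j/200\},\qquad
\mathsf B_j=\mathsf D_j\cap\{x_{vj}<R_j/200\}\cap\{\tau_{vj}>1/36\}.
\]
Note that every matrix with zero row sums and zero column sums belongs to $\E$, because the margins along the other axes are functions of the column sums.

\medskip\noindent\emph{Step 1: the complement of $\mathsf D_j$.}
Fix $u\in U$. Partition $\M$ into parallel affine fibers by fixing all rows other than $u$ and $v$, together with the vector $a=(x_{ul}+x_{vl})_l$. In the coordinates $y_l=x_{vl}$, each fiber is a set $\Sigma$ as in Lemma~\ref{lem:hardy}, with
\[
b=r_v\le\tfrac12(r_u+r_v)=\tfrac12\sum_la_l .
\]
The metric induced on the fiber is the barrier metric of $\Sigma$, and the gradient of $F_j$ along the fiber has norm at most $\|\nabla F_j\|$. We apply Lemma~\ref{lem:hardy} on the fibers where $j$ is not dominant for $a$, and integrate using Fubini's theorem. Summing over $u\in U$ gives
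\begin{equation}\label{eq:s1}
\int_{\M\setminus\mathsf D_j}G_j^2\le KC_1\mathcal E_j .
\end{equation}

\medskip\noindent\emph{Step 2: the set $\mathsf A_j$.}
Since $F_j=-\sum_{l\ne j}x_{vl}G_l$, the Cauchy--Schwarz inequality gives $G_j^2\le200^2\sum_{l\ne j}G_l^2$ on $\mathsf A_j$. For fixed $l$, the sets $\mathsf A_j$ with $j\ne l$ are disjoint subsets of $\M\setminus\mathsf D_l$. By \eqref{eq:s1},
\begin{equation}\label{eq:s2}
\sum_j\int_{\mathsf A_j}G_j^2\le200^2KC_1\sum_l\mathcal E_l .
\end{equation}

\medskip\noindent\emph{Step 3: a vector field of large divergence.}
Fix $j$, and abbreviate $s=x_{vj}$ and $R=R_j$. For $u\in U$ and $l\ne j$, consider the swap
\[
\sigma_{ul}=\mathbf 1_{vj}-\mathbf 1_{vl}+\mathbf 1_{ul}-\mathbf 1_{uj}\in\E .
\]
We define on $\M$
\[
Z_l=\sum_{u\in U}x_{ul}\,\sigma_{ul},\qquad
N_l^2=1+\sum_{u\in U}x_{ul}^2\big(s^{-2}+x_{vl}^{-2}+x_{uj}^{-2}\big),\qquad
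w_l=\frac{x_{vl}^2}{R^2}.
\]
Then $\sum_{l\ne j}w_l=1$ and $\dv Z_l=K$. By the Cauchy--Schwarz inequality,
\[
\|Z_l\|^2=K+\Big(\sum_{u\in U}x_{ul}\Big)^2\big(s^{-2}+x_{vl}^{-2}\big)+\sum_{u\in U}\frac{x_{ul}^2}{x_{uj}^2}\le KN_l^2 .
\]
Every cell satisfies $\|\nabla\log x_e\|\le1$, and a common bound on $\|\nabla\log f\|$ is preserved under sums of positive functions. Hence $\|\nabla\log w_l\|\le4$ and $\|\nabla\log N_l\|\le2$. Setting
\[
Z=\sum_{l\ne j}\frac{w_l}{N_l}Z_l,\qquad\Theta=\sum_{l\ne j}\frac{w_l}{N_l},
\]
we obtain $\|Z\|\le\sqrt K$ and $\dv Z\ge K\Theta-6\sqrt K$. Since $\|\nabla G_j\|\le\|\nabla F_j\|/s+|G_j|$, integration by parts gives
\[
\int G_j^2\dv Z=-2\int G_j\,DG_j[Z]\le\sqrt K\Big(3\int G_j^2+\mathcal E_j\Big).
\]
Consequently,
\begin{equation}\label{eq:s3}
\int\Theta\,G_j^2\le K^{-1/2}\Big(9\int G_j^2+\mathcal E_j\Big).
\end{equation}

\medskip\noindent\emph{Step 4: $\Theta\ge1/24$ on $\mathsf B_j$.}
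Let $x\in\mathsf B_j$. Dominance gives $x_{uj}+s>R/10$ for all $u\in U$, and $s<R/200$. Hence
\[
x_{uj}\ge R/20\ge10s .
\]
Set $\zeta_l^2=\sum_{u\in U}x_{ul}^2$, $t_l=\min(\zeta_l,x_{vl})$ and $T^2=\sum_{l\ne j}t_l^2$. The weights
\[
\lambda_{ul}=\frac{t_l^2}{T^2}\,\frac{x_{ul}^2}{\zeta_l^2},\qquad u\in U,\ l\ne j,
\]
sum to one. So $\sigma=\sum_{u,l}\lambda_{ul}\sigma_{ul}\in\E$ has entry $1$ in the cell $(v,j)$, and
\[
\|\mathbf 1_{vj}-\sigma\|^2=\sum_{l\ne j}\frac{t_l^4}{T^4}\Big(\frac1{x_{vl}^2}+\frac1{\zeta_l^2}\Big)+\sum_{u\in U}\frac{(\sum_l\lambda_{ul})^2}{x_{uj}^2}\le\frac2{T^2}+\frac1{100s^2}.
\]
By the definition of the leverage score, $1/36<\tau_{vj}\le2s^2/T^2+1/100$. Thus $T\le11s$, and in particular $T^2\le R^2/2$.

Let $J=\{l\ne j:\zeta_l\le x_{vl}\}$. For $l\notin J\cup\{j\}$ we have $t_l=x_{vl}$, so these indices have total weight $\sum w_l\le T^2/R^2\le1/2$. For $l\in J$ we have $\zeta_l=t_l\le11s$, whence
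\[
N_l^2\le1+121+1+121/100\le144 .
\]
Therefore $\Theta\ge\sum_{l\in J}w_l/12\ge1/24$.

\medskip\noindent\emph{Conclusion.}
In Lemma~\ref{lem:lev}, the region $\{\tau_{vj}\le1/36\}$ contributes at most $\frac12\int G_j^2$ to the last term. Its complement is covered by $\M\setminus\mathsf D_j$, $\mathsf A_j$ and $\mathsf B_j$. Hence
\[
\int G_j^2\le12\mathcal E_j+36\int_{\M\setminus\mathsf D_j}G_j^2+36\int_{\mathsf A_j}G_j^2+36\int_{\mathsf B_j}G_j^2 .
\]
By Step~4 and \eqref{eq:s3}, the last term is at most
\[
864\cdot2^{-14}\Big(9\int G_j^2+\mathcal E_j\Big)\le\tfrac12\int G_j^2+\mathcal E_j .
\]
We absorb it into the left side, sum over $j$, and apply \eqref{eq:s1} and \eqref{eq:s2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Order each margin so that it is nonincreasing. Let $S$ be the set of cells whose $m$ indices are all at most $K$, so that $|S|\le K^m$.

Let $X\in\Cc(\M,\E)$. Along any axis, the entries of $X$ in a row sum to zero. So Proposition~\ref{prop:row} applies, with $F_j=X_{vj}$, to every row of index $v>K$ along every axis. Each cell outside $S$ lies in at least one such row, and each cell lies in at most $m$ of them. Hence
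\[
\sum_{e\notin S}\int\frac{X_e^2}{x_e^2}\le mC_2\int\|DX\|^2 .
\]
The function $\Psi=-\sum_{e\in S}\log x_e$ is bounded from below on $\M$. It satisfies $\|\nabla\Psi\|^2\le|S|$ and $D^2\Psi[X,X]=\sum_{e\in S}X_e^2/x_e^2$. Lemma~\ref{lem:crit} then gives $\CP(\M)\le10\max(mC_2,K^m)$.
\end{proof}

\section{Proofs of Section~\ref{sec:conv}}\label{app:conv}

\subsection{Spectral gap of Algorithm~\ref{alg:c}}

\begin{proof}[Proof of Theorem~\ref{thm:c}]
We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the scalar product and norm of $\mathrm L^2(\bar\pi)$, which contains $\mathrm L^2(\pi)$. Let $\mathcal A$ be the skew-adjoint generator of the unitary group $f\mapsto f\circ\mathrm T_t$, and let $\mathcal S=-h^2\mathcal A^2\ge0$.

For $f,f'\in\mathrm L^2(\pi)$, invariance of $\bar\pi$ and momentum reversal give $(f,f'\circ\mathrm T_t)=(f\circ\mathrm T_t,f')$. So $\mathrm Q_h$ is reversible. Since $\mathbb E[\cos(\xi T)]=(1+h^2\xi^2)^{-1}$ for $\xi\in\R$, the spectral theorem gives, for real $f$,
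\[
(f,\mathrm Q_hf)=(f,(1+\mathcal S)^{-1}f)\ge0,\qquad
\mathcal D(f):=(f,f-\mathrm Q_hf)=(f,\mathcal S(1+\mathcal S)^{-1}f).
\]

Let $u\in\Cc(\M)$ and $X=\nabla u$. By \eqref{eq:ham}, the first two derivatives of $u$ along the flow are
\[
\mathcal Au=\langle v,X\rangle,\qquad
\mathcal A^2u=\langle v,DX[v]\rangle+\tfrac12\big(D^3\phi[X,v,v]-\mathbb E[D^3\phi[X,v,v]\mid x]\big).
\]
Both are in $\mathrm L^2(\bar\pi)$, so $u$ belongs to the domain of $\mathcal A^2$.

Given $x$, the velocity $v$ is standard Gaussian in $(\E,\langle\cdot,\cdot\rangle_x)$. Therefore $\mathbb E[\mathcal A^2u\mid x]=\dv X=\mathcal L_0u$. By (F1), the conditional variance of $\mathcal A^2u$ is at most $2(\|DX\|+\|X\|)^2$. Lemma~\ref{lem:bochner}, (F2) and the Poincar\'e inequality give
\[
\int\|DX\|^2\,\rmd\pi=\|\mathcal L_0u\|_2^2,\qquad
\|\mathcal Au\|_2^2=\int\|X\|^2\,\rmd\pi\le\CP(\M)\|\mathcal L_0u\|_2^2 .
\]
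Hence $\|\mathcal A^2u\|_2^2\le(5+4\CP(\M))\|\mathcal L_0u\|_2^2$. By the Cauchy--Schwarz inequality in the spectral representation of $\mathcal S$,
\begin{align*}
h^4(f,\mathcal L_0u)^2=(f,\mathcal Su)^2&\le\mathcal D(f)\big(h^2\|\mathcal Au\|_2^2+h^4\|\mathcal A^2u\|_2^2\big)\\
&\le h^4\,\mathcal D(f)\big(5+(4+h^{-2})\CP(\M)\big)\|\mathcal L_0u\|_2^2 .
\end{align*}
By (F3), the functions $\mathcal L_0u$ are dense among centered functions in $\mathrm L^2(\pi)$. Taking the supremum over $u$ yields $\mathcal D(f)\ge\lambda\Var_\pi(f)$. Thus the spectrum of $\mathrm Q_h$ on centered functions lies in $[0,1-\lambda]$. The remaining claims follow from this and Theorem~\ref{thm:main}.
\end{proof}

\subsection{Complexity of Algorithm~\ref{alg:f}}

We use two known results. Let $\nu\propto\mathrm e^{-V}$ be a distribution on a Euclidean space of dimension at most $n$, with $\frac49\mathrm I\preceq D^2V\preceq4\mathrm I$.
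\begin{itemize}
\item[(R1)] If $\mathsf S_1$ and $\mathsf S_2$ are at distance $t$, then $\nu((\mathsf S_1\cup\mathsf S_2)^c)\ge(t/C)\,\nu(\mathsf S_1)\nu(\mathsf S_2)$ \citep{cousins}.
\item[(R2)] From a $\Lambda'$-warm start, lazy MAL\-A reaches total variation distance $\eta$ from $\nu$ in $O(\sqrt n\log^3(n\Lambda'/\eta))$ steps, for a step-size depending only on the dimension, $\Lambda'$ and $\eta$ \citep{wu}.
\end{itemize}
Both apply to $\tilde\pi_{\hat x}$ in the norm $\sqrt\gamma\,\|\cdot\|_{\hat x}$.

\begin{proof}[Proof of Theorem~\ref{thm:f}]
\emph{Step 1: reversibility.}
If $x\sim\pi$, the law of $x$ given $\hat x$ is $\pi_{\hat x}\propto\exp[-\gamma\sum_e\chi(x_e/\hat x_e)]$ on $\M$. On $\mathsf B=\mathsf B_{\hat x}$, it is proportional to $\tilde\pi_{\hat x}$. The $L$-step MALA kernel is reversible for $\tilde\pi_{\hat x}$, and only its moves within $\mathsf B$ are kept. So Steps~2 and~3 of the algorithm are reversible for $\pi_{\hat x}$, and the full kernel $\mathrm K$ is reversible for $\pi$.

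\medskip\noindent\emph{Step 2: the ideal chain.}
Let $\mathrm K_\star$ be the kernel that returns an exact draw from $\pi_{\hat x}$. A contraction estimate for this chain is stated in \citet[Proposition~1]{gu}. The following short argument suffices here.

For bounded $f$, let $\bar f=\pi_{\hat x}(f)$, so that $\mathrm K_\star f(x)=\mathbb E[\bar f\mid x]$. The score of the law of $Y$ given $x$, in a direction $w$, is $\sum_ew_e(\gamma/x_e-Y_e)$, and its variance is $\gamma\|w\|^2$. Hence $\|\nabla\mathrm K_\star f\|^2\le\gamma\Var(\bar f\mid x)$. By Theorem~\ref{thm:main},
\[
\Var_\pi(\mathrm K_\star f)\le C\gamma\,\mathbb E[\Var(\bar f\mid x)]\le C\gamma\,\{\Var_\pi(f)-\Var_\pi(\mathrm K_\star f)\}.
\]
So the reversible kernel $\mathrm K_\star$ reaches total variation distance $\varepsilon/2$ from a $\Lambda$-warm start in $N=O(\gamma\ell)$ iterations.

\medskip\noindent\emph{Step 3: the error of one iteration.}
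Let $\mu$ be $\Lambda$-warm, let $\eta\le1/4$, and let $\mathsf B'\subset\mathsf B$ be defined like $\mathsf B$ with $1/4$ in place of $1/2$. Given $x$, each ratio $x_e/\hat x_e$ is an average of $\gamma$ independent standard exponential variables. For $\gamma=\lceil C\log(n/\eta)\rceil$, the event $x\notin\mathsf B'$ therefore has probability at most $\eta^2$, whatever the law of $x$.

Take $x\sim\mu$. Let $\mu_{\hat x}$ be the law of $x$ given $\hat x$, and let $\beta\le\Lambda$ be the density of the law of $\hat x$ with respect to its law at stationarity. By Markov's inequality, with probability at least $1-(\Lambda+2)\eta$,
\[
\pi_{\hat x}(\mathsf B')\ge1-\eta,\qquad\mu_{\hat x}(\mathsf B')\ge1-\eta,\qquad\beta(\hat x)\ge\eta .
\]
Fix such an $\hat x$. By proportionality on $\mathsf B$, we have $\tilde\pi_{\hat x}(\mathsf B\setminus\mathsf B')\le2\eta\,\tilde\pi_{\hat x}(\mathsf B')$. The sets $\mathsf B'$ and $\mathsf B^c$ are at distance at least $\sqrt\gamma/4$. If the constant in $\gamma$ is large enough, (R1) gives $\tilde\pi_{\hat x}(\mathsf B^c)\le2\eta$. Hence $\pi_{\hat x}$ and $\tilde\pi_{\hat x}$ are within $3\eta$ in total variation.

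Moreover, $\mu_{\hat x}\le(\Lambda/\eta)\pi_{\hat x}$, so $\mu_{\hat x}(\cdot\mid\mathsf B)$ is $(4\Lambda/\eta)$-warm for $\tilde\pi_{\hat x}$. By (R2), with $L=O(\sqrt n\log^3(n\Lambda/\eta))$, MALA brings this law within $\eta$ of $\tilde\pi_{\hat x}$. Adding the probabilities of $x\notin\mathsf B$, of $x'\notin\mathsf B$ and of an exceptional $\hat x$, we obtain
\[
\|\mu\mathrm K-\mu\mathrm K_\star\|_{\mathrm{TV}}\le C\Lambda\eta .
\]

\medskip\noindent\emph{Conclusion.}
Every law $\mu\mathrm K_\star^i$ is $\Lambda$-warm. By telescoping, $\|\mu\mathrm K^N-\mu\mathrm K_\star^N\|_{\mathrm{TV}}\le CN\Lambda\eta$. This is at most $\varepsilon/2$ when $\log(1/\eta)$ is a large enough universal multiple of $\ell$. Then $\gamma=O(\ell)$, $N=O(\ell^2)$ and $L=O(\sqrt n\,\ell^3)$.

A MALA step costs $O(n)$ operations and a bounded number of orthogonal projections onto $\E$ for $\langle\cdot,\cdot\rangle_{\hat x}$. A projection solves a linear system for the row and column multipliers, whose row block and column block are diagonal. Eliminating the larger block leaves a system of size $\min(n_1,n_2)\le\sqrt n$. It is formed and factorized once per iteration in $O(n^{3/2})$ operations, after which each projection costs $O(n)$. The total cost is $O(N(n\gamma+n^{3/2}+nL))=O(n^{3/2}\ell^5)$.
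\end{proof}

\end{document}
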